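# Minimizing the CVaR of the total loss over a network: near-optimal communication on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is exposed to the tail of its total loss. The average of the agents' conditional values-at-risk (CVaR) is easier to optimize, but it ignores how their losses depend on each other. This paper studies minimization of the CVaR of the average loss. The losses are bounded, convex in a $d$-dimensional decision, and arbitrarily dependent. Each agent observes only its own loss values, in scenarios common to all agents.

For every known undirected graph with bandwidth-limited links and every risk level $\alpha\le1/2$, we determine the number of communication rounds needed to reach accuracy $\epsilon$. The bounds match up to logarithmic factors, a factor polynomial in $d$, and a rescaling of $\epsilon$ by such a factor. The answer is the time needed to move $\mu^2/(\alpha\epsilon^2)$ bits between any two groups that each contain a fraction $\mu\ge\epsilon$ of the agents, or the diameter if that is larger. For fixed $d$ and small $\epsilon$, it is $\widetilde\Theta(\Gamma/(\alpha\epsilon^2))$, where $\Gamma$ is an explicit cut ratio. The average of local CVaRs needs only polylogarithmically many rounds in $1/\epsilon$. The $\Gamma/\epsilon^2$ law extends to periodic networks, and to a class of coherent risk measures containing every spectral measure with bounded spectrum except the mean.

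## 1 Introduction

Rare events in networked systems often involve many agents at once. An operator worried about a blackout needs to know whether the local losses are large *together*. Wang, Huang, Xu and Johansson [1] introduced a zeroth-order method with which $m$ agents minimize

$$\mathcal C(x)=\frac1m\sum_{i=1}^m\mathrm{CVaR}_\alpha[J^i(x,\xi)].\tag{1}$$

This objective depends only on the marginal laws of the local losses. The risk of the system is

$$\mathcal R(x)=\mathrm{CVaR}_\alpha[\bar J(x,\xi)],\qquad \bar J=\frac1m\sum_{i=1}^mJ^i.\tag{2}$$

A remark in the appendix of [1] notes that $\mathcal C\ge\mathcal R$. It calls the difference the diversification price and regards it as the cost of distributing the computation. We show that a network can avoid this price, and we determine how much it must communicate to do so.

Earlier work does not answer this question. Cardoso and Xu [3] treat zeroth-order CVaR optimization for one agent. Lan and Zhang [4] take a risk measure across the agents' costs. Communication bounds for distributed optimization [5, 6], including recent bounds under bandwidth constraints [7], concern sums of locally defined objectives. In (2), no agent can compute a share of the objective, even from infinitely many samples. For two parties, Hadar, Liu, Polyanskiy and Shayevitz [8] showed that estimating a correlation to accuracy $\epsilon$ takes $\Theta(\epsilon^{-2})$ bits. Bounds that are tight on every topology are known for combinatorial problems such as spanning trees [12]. We know of no such bound for risk-averse optimization.

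Let $K^*(\epsilon)$ be the optimal number of rounds for (2), and let $\mathsf T$ be the flow time defined in (4). For bounded convex losses, a known graph, $\alpha\le1/2$ and $\epsilon<1/2$, our main result is

$$\frac14\,\mathsf T(2^{11}\epsilon)\ \le\ K^*(\epsilon)\ \le\ \widetilde{\mathcal O}(d^5)\;\mathsf T\!\Big(\frac{\epsilon}{Cd^5}\Big).\tag{3}$$

The contributions are as follows.

1. We give a zeroth-order algorithm that attains the upper bound. The whole network uses $\widetilde{\mathcal O}(d^{15}/(\alpha\epsilon^2))$ loss evaluations in expectation, a number that grows only polylogarithmically with $m$.
2. We prove the lower bound for all interactive randomized algorithms. It holds for linear losses and unlimited samples.
3. We derive explicit rates for standard and periodic networks, an exponential separation between (1) and (2), and an extension to other coherent risk measures.

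Several tools come from earlier work. Multilevel estimation with subsampling of a large sum is due to Giles and Haji-Ali [13]. Region growing and random delays come from [14, 15], and the search procedure follows Nemirovski and Yudin [16]. The lower bound combines the information inequalities of [8], the hidden-variable method of [9], and moving cuts [11, 12]. A related bound for sums of disjointness problems appears in [10]. The new steps are the parameter $\mathsf T$, a joint choice of sampling probabilities and routes that attains it, and its match with a rare-event lower bound.

Section 2 gives the model. Sections 3 and 4 present and analyze the algorithm. Section 5 proves the lower bound and compares (1) with (2). Section 6 gives examples and extensions, Section 7 concludes, and Section 8 contains the remaining proofs.

**Notation:** $C,C_0,C_1,\dots$ and the constants in $\mathcal O(\cdot)$ are absolute. A tilde also hides powers of $\log(md/(\alpha\epsilon))$. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. The Euclidean unit ball is $\mathbb B$.

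## 2 Preliminaries

There are $m\ge2$ agents. The decision set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior.

### 2.1 CVaR

For $\alpha\in(0,1]$ and a bounded random variable $Z$, we have [2]

$$\mathrm{CVaR}_\alpha[Z]=\min_\tau F(\tau),\qquad F(\tau)=\tau+\tfrac1\alpha\mathbb E(Z-\tau)_+.$$

The function $F$ is convex, with right derivative $1-\mathbb P(Z>\tau)/\alpha$.

**Assumption 1.** Each $J^i(\cdot,\xi)$ is convex and continuous on $\mathcal X$, and $|J^i|\le1$.

**Assumption 2.** Scenarios $\xi_1,\xi_2,\dots$ are i.i.d. from an unknown law and are common to all agents. In each scenario, agent $i$ may evaluate $J^i(\cdot,\xi_t)$ at one point.

Under Assumption 1, $\mathcal R$ is convex and continuous with values in $[-1,1]$. Write $\mathcal R^*$ for its minimum. No independence between agents is assumed.

### 2.2 Graph

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and undirected, with diameter $D$. In each round, link $e$ carries a string of $c_e\ge1$ bits in each direction. The agents know the graph, the capacities, $\mathcal X$ and $\alpha$, and they share a random seed. Local computation is free. As in [1], a batch of samples may be taken between rounds. The total number of scenarios is finite but unrestricted.

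An algorithm is *$\epsilon$-accurate* if every agent's output satisfies $\mathbb E\mathcal R(\hat x^i)-\mathcal R^*\le\epsilon$ on every instance. Let $K^*(\epsilon)$ be the least $K$ such that, for every $\mathcal X\subset\mathbb R^d$, some $\epsilon$-accurate algorithm uses at most $K$ rounds.

For disjoint $A,B\subset\mathcal V$, let $\mathrm{cap}_T(A,B)$ be the largest value of a fractional flow from $A$ to $B$ that uses paths of at most $T$ links and loads each link $e$ by at most $Tc_e$. The *flow time* $\mathsf T(\eta)$ is the least integer $T\ge D$ such that

$$\mathrm{cap}_T(A,B)\ge\frac{\mu^2}{\alpha\eta^2}\quad\text{for all disjoint }A,B\text{ with }|A|=|B|=\mu m,\ \mu\ge\eta.\tag{4}$$

The function $\mathsf T$ is nonincreasing. A single shortest path gives $\mathrm{cap}_T\ge T$ for $T\ge D$, so $\mathsf T(\eta)\le m+1/(\alpha\eta^2)$.

## 3 Distributed risk-averse algorithm

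The algorithm estimates $\bar J$ coarsely in many scenarios and finely in a few. Different scenarios are collected at different agents, which spreads the traffic over the network.

Fix a small $\eta=2^{-L}\le1/8$ and set

$$N=\frac1{\alpha\eta^2},\quad T=\mathsf T(\eta),\quad T'=T(1+\lfloor\log_2m\rfloor),\quad \Lambda=\ln\frac m{\alpha\eta},$$
$$\lambda=C_1\Lambda^2,\quad h_\ell=2^{-\ell},\quad n_\ell=\lceil C_2\Lambda^3h_\ell^2N\rceil.$$

A *plan* consists of a collector $v\in\mathcal V$, an ordering $u_1,\dots,u_m$ of the agents, and, for each $r\ge\eta m$, a path $P_r$ from $u_r$ to $v$ with at most $T'$ links. Plans are drawn from the distribution of Lemma 1, which does not depend on the losses.

Given a plan, a vector $z\in[-1,1]^m$ and $h\in[\eta,1]$, select each $u_r$ with $r\ge hm$ independently with probability

$$p_r(h)=\min\{1,\ \lambda r/(m^2h^2)\}.$$

Round each selected term $z_{u_r}/(mp_r(h))$ to the nearest multiple of $\eta/m$. Add these terms and clip the sum to $[-1,1]$. Call the result $\hat z_h$.

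A *job of level* $\ell\in\{1,\dots,L\}$ at the point $x$ uses a fresh scenario and a fresh plan. With $z_i=J^i(x,\xi)$, it delivers $\hat z_{h_\ell}$ and $\hat z_{h_{\ell-1}}$ to the collector. The terms are added along a breadth-first tree rooted at $v$ in the union of the selected paths. A *batch* of level $\ell$ consists of $n_\ell$ independent jobs. All these choices come from the seed, so messages need no headers.

For $\tau\ge-1$, put $G_\ell=(\hat z_{h_\ell}-3h_\ell-\tau)_+$. Then $G_0=0$ and $0\le G_\ell\le2$. From one batch of each level, form

$$\widehat F(\tau)=\tau+\frac1\alpha\sum_{\ell=1}^L\frac1{n_\ell}\sum_{\text{jobs of level }\ell}(G_\ell-G_{\ell-1}).\tag{5}$$

Each agent rounds the contribution of the jobs it collected to a multiple of $\eta/m$. A *global sum* adds these $\mathcal O(\Lambda)$-bit numbers along a breadth-first tree of $\mathcal G$ and broadcasts the result, in $\mathcal O(\Lambda D)$ rounds.

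The outer loop uses the deterministic procedure Search of Lemma 6, which minimizes a convex function from approximate values.

**Algorithm 1** (zeroth-order minimization of the system risk).

*Evaluate$(x)$:*

1. Run a batch of level $L$ at $x$. Let $\tau_0$ be the smallest point of $\{-1,-1+\eta,\dots\}$ that is exceeded by at most $\frac32\alpha n_L$ of the values $\hat z_\eta+3\eta$. Find it by bisection, using $\mathcal O(\Lambda)$ global sums.
2. Run Search on $[\tau_0,\tau_0+2]$ with tolerance $15\eta$. Answer each query by (5), using fresh batches.
3. Return the smallest answer.

*Main loop:* Run Search on $\mathcal X$ with tolerance $C_3\eta$, answering each query by Evaluate. Output the point that Search returns.

All agents receive identical answers. They therefore compute the same query points without transmitting them.

## 4 Convergence analysis

Call an event *rare* if its probability, given the past, is at most $\delta=e^{-6\Lambda}$. The rare events are counted in the proof of Theorem 1.

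### 4.1 Sampling and routing

The first lemma turns the pairwise condition (4) into routes from almost all agents to one collector.

**Lemma 1.** There is a distribution over plans such that, for every link $e$,

$$\mathbb E\sum_{r\ge\eta m}\frac r{m^2}\mathbf 1\{e\in P_r\}\le C\Lambda^2\,\frac{Tc_e}{N}.$$

*Proof.* There are finitely many plans. By the minimax theorem, it suffices to fix weights $w_e\ge0$ with $\sum_eTc_ew_e=1$ and find a plan with

$$\sum_{r\ge\eta m}\frac r{m^2}\,w(P_r)\le C\Lambda^2/N.$$

Any feasible flow has total weight at most $1$. Hence (4) gives the following fact, with the trivial path allowed when the sets intersect.

$(*)$ For an integer $k\ge\eta m$, any two sets of at least $k$ agents are joined by a path with at most $T$ links and weight at most $m^2/(k^2N)$.

Define an auxiliary graph $\mathcal H$ by joining two agents when they are connected by a path with at most $T$ links and weight at most $64/N$. By $(*)$, any two disjoint sets of size at least $m/8$ have an edge of $\mathcal H$ between them.

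Pick an agent and grow balls $B_0\subseteq B_1\subseteq\cdots$ around it in $\mathcal H$ until $|B_{j+1}|\le2|B_j|$. This happens for some $j\le\log_2m$. Call $B_j$ a *core*, delete $B_{j+1}$, and repeat in the remaining graph. The cores cover at least half of the agents, and no edge of $\mathcal H$ joins two cores.

If every core had size below $m/8$, the cores could be split into two groups, each covering at least $m/8$ agents. This is impossible. So some core $Q$ has size at least $m/8$, and we take its center as the collector $v$. Each member of $Q$ reaches $v$ using at most $T\lfloor\log_2m\rfloor$ links and weight at most $64\log_2m/N$.

Let $\phi(u)$ be the least weight of a path from $u$ to $Q$ with at most $T$ links. Order the agents so that $\phi(u_r)$ is nonincreasing. For $r\ge\eta m$, apply $(*)$ to $\{u_1,\dots,u_r\}$ and $Q$, with $k=\min\{r,\lceil m/8\rceil\}\ge r/8$. This gives $\phi(u_r)\le64m^2/(r^2N)$.

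Continuing from $Q$ to $v$ and deleting cycles yields a path with

$$w(P_r)\le64(1+\log_2m)\,\frac{m^2}{r^2N}.$$

Multiply by $r/m^2$ and use $\sum_{r\le m}1/r\le1+\ln m$. ∎

**Lemma 2.** For every plan and every $z$, with $\bar z=\frac1m\sum_iz_i$, we have $\mathbb P(|\hat z_h-\bar z|>3h)\le\delta$. At most $\lambda/h^2$ agents are selected in expectation.

*Proof.* The omitted ranks contribute at most $h$, and so does rounding. Terms with $p_r=1$ are deterministic. Any other term has magnitude at most $1/(mp_r)\le h/\lambda$ and variance at most $1/(m^2p_r)=h^2/(\lambda r)$. The total variance is at most $h^2(1+\ln m)/\lambda$.

For large $C_1$, Bernstein's inequality bounds the probability of a deviation above $h$ by $\delta$. Clipping does not increase the error. Finally, $\sum_rp_r(h)\le\lambda/h^2$. ∎

**Lemma 3.** A batch of any level can be delivered in $\mathcal O(\Lambda^9T)$ rounds, unless one of $\mathcal O(\Lambda^7m^2T)$ rare events occurs.

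*Proof.* By Lemma 1, the tree of a level-$\ell$ job contains $e$ with probability at most

$$\frac{2\lambda}{h_\ell^2}\cdot C\Lambda^2\frac{Tc_e}N.$$

The expected number of trees in the batch that contain $e$ is therefore at most $Mc_e$, for an integer $M=\mathcal O(\Lambda^7T)$.

Give each job an independent uniform delay $s\in\{1,\dots,M\}$. An agent at depth $j$ sends its partial sums to its parent in slot $s+T'-j$. Each job uses each link at most once. So the number of jobs using $e$ in a given slot is a sum of independent indicators with mean at most $c_e$. By Chernoff's bound, exceeding $C\Lambda c_e$ is a rare event.

Partial sums have $\mathcal O(\Lambda)$ bits, so $\mathcal O(\Lambda^2)$ rounds suffice for each of the $M+T'$ slots. If a slot overflows, the excess messages are dropped. ∎

### 4.2 Risk evaluation

Fix $x$, let $Z=\bar J(x,\xi)$, and let $F$ be as in Section 2.1. In this subsection, assume that all batches are delivered.

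**Lemma 4.** Unless one of $n_L+2$ rare events occurs, $\mathbb P(Z>\tau_0)\le2\alpha$ and

$$\mathcal R(x)\le\min_{[\tau_0,\tau_0+2]}F\le\mathcal R(x)+7\eta.$$

*Proof.* By Lemma 2, each value $\hat z_\eta+3\eta$ lies in $[Z_t,Z_t+6\eta]$, where $Z_t$ is the average loss in that job's scenario.

The first claim is trivial if $2\alpha\ge1$. Otherwise let $\tau'=\min\{\tau:\mathbb P(Z>\tau)\le2\alpha\}$, so that $\mathbb P(Z\ge\tau')\ge2\alpha$. Since $\alpha n_L\ge C_2\Lambda^3$, Chernoff's bound shows that more than $\frac32\alpha n_L$ of the $Z_t$ are at least $\tau'$, outside a rare event. Hence $\tau_0\ge\tau'$.

Next, $\tau^*=\min\{\tau\ge-1:\mathbb P(Z>\tau)\le\alpha\}$ minimizes $F$. Outside a rare event, at most $\frac32\alpha n_L$ of the $Z_t$ exceed $\tau^*$. Hence $\tau_0\le\tau^*+7\eta$. The slope of $F$ is at most $1$, so $F(\max\{\tau_0,\tau^*\})\le F(\tau^*)+7\eta$. ∎

The shift by $3h_\ell$ in $G_\ell$ makes the corrections vanish outside the tail. This is what gives the factor $1/\alpha$ in place of $1/\alpha^2$.

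**Lemma 5.** Let $\tau\ge-1$ and $\mathbb P(Z>\tau)\le2\alpha$. Then $|\widehat F(\tau)-F(\tau)|\le15\eta$, unless one of $\sum_\ell(2n_\ell+1)$ rare events occurs.

*Proof.* The law of $G_\ell$ is the same in jobs of levels $\ell$ and $\ell+1$. The expectations in (5) therefore telescope to $\mathbb EG_L$. By Lemma 2,

$$Z-6h_\ell\le\hat z_{h_\ell}-3h_\ell\le Z\tag{6}$$

with probability at least $1-\delta$. It follows that $|\mathbb EG_L-\mathbb E(Z-\tau)_+|\le12\alpha\eta+2\delta$.

In a job of level $\ell$, let $\Delta=G_\ell-G_{\ell-1}$. Let $\widetilde\Delta$ equal $\Delta$ when (6) holds for both $\ell$ and $\ell-1$, and zero otherwise. Then

$$|\widetilde\Delta|\le12h_\ell\mathbf 1\{Z>\tau\},\qquad \mathbb E\widetilde\Delta^2\le288\alpha h_\ell^2,\qquad|\mathbb E\Delta-\mathbb E\widetilde\Delta|\le4\delta.$$

Since $h_\ell\ge\eta$, Bernstein's inequality shows that the batch mean of $\widetilde\Delta$ deviates from its expectation by more than $\alpha\eta/L$ with probability at most

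$$2\exp\!\big(-n_\ell/(600L^2h_\ell^2N)\big).$$

This is at most $\delta$ for large $C_2$. Outside the other rare events, $\Delta=\widetilde\Delta$ in every job. Including the final rounding, the error is at most $14\eta+(4L+2)\delta/\alpha\le15\eta$. ∎

### 4.3 Round complexity

**Lemma 6 (Search).** Let $\mathcal K\subset\mathbb R^d$ be a convex body and $\sigma\in(0,1)$. There is a deterministic procedure that makes $\mathcal O(d^5\log(2d)\log(2/\sigma))$ queries in $\mathcal K$ and returns the queried point with the smallest answer. Suppose $f$ is convex and continuous, $\max f-\min f\le2$, and every answer is within $\sigma$ of $f$. Then the returned point is $\mathcal O(d^5\sigma)$-optimal.

*Proof.* See Appendix. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\alpha,\epsilon\in(0,1]$. Take for $\eta$ the largest power of two below $\epsilon/(C_0d^5)$. Then Algorithm 1 is $\epsilon$-accurate and uses

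$$\mathcal O\big(d^5\Lambda^{13}\,\mathsf T(\eta)\big)$$

rounds. The expected number of loss evaluations in the whole network is $\mathcal O(d^5\Lambda^9/(\alpha\eta^2))$.

*Proof.* Suppose no rare event occurs. By Lemma 4, $F$ is $1$-Lipschitz on $[\tau_0,\tau_0+2]$, and Lemma 5 applies at every point of this interval. Lemma 6 in dimension one then gives $|\mathrm{Evaluate}(x)-\mathcal R(x)|\le C_3\eta$ for a suitable $C_3$. A second application of Lemma 6 bounds the final gap by $\mathcal O(d^5\eta)$.

There are $\mathcal O(d^5\Lambda^2)$ calls to Evaluate. Each uses $\mathcal O(\Lambda^2)$ batches and $\mathcal O(\Lambda)$ global sums. Lemma 3 and $T\ge D$ give the number of rounds. By Lemma 2, a batch uses $\mathcal O(\Lambda^5N)$ evaluations in expectation.

Since $d^5\le e^\Lambda$, $N\le e^{2\Lambda}$ and $m^2T\le2e^{3\Lambda}$, there are $\mathcal O(e^{5\Lambda})$ rare events in all. One of them occurs with probability $\mathcal O(\eta)$, and the gap never exceeds $2$. The expected gap is thus $\mathcal O(d^5\eta)$, which is at most $\epsilon$ for large $C_0$. ∎

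## 5 Lower bound and separable benchmark

### 5.1 A two-party problem

Let $\alpha\le1/2$, $\rho\in(0,1/2]$ and $\theta\in\{0,1\}^d$. A scenario contains a uniform index $\iota\in\{1,\dots,d\}$, an independent hidden type $W$, and two signs $X,Y\in\{-1,1\}$:

| Type $W$ | Probability | Law of $(X,Y)$ |
|---|---|---|
| a | $(1-\alpha)/2$ | $X$ uniform, $Y=-1$ |
| b | $(1-\alpha)/2$ | $X=-1$, $Y$ uniform |
| $\star$ | $\alpha$ | $(1+\rho\theta_\iota xy)/4$ |

Alice sees $(\iota,X)$ and Bob sees $(\iota,Y)$, in any finite number of independent scenarios. They share a random seed.

**Proposition 1.** Let $\rho\le1/32$. Suppose that, after they exchange $k$ bits, one party outputs $\hat\theta$ with

$$\frac1d\sum_j\mathbb P_\theta(\hat\theta_j\ne\theta_j)\le\frac14\quad\text{for every }\theta.$$

Then $k\ge2^{-10}d/(\alpha\rho^2)$.

*Proof.* See Appendix. ∎

To embed this problem in the network, take disjoint $A,B$ with $|A|=|B|=\mu m$. Let $\mathcal X=[0,1]^d$ and $\bar x=\frac1d\sum_jx_j$, and set

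$$J^i=x_\iota\frac{X-1}2\quad(i\in A),\qquad J^i=x_\iota\frac{Y+1}2-\Big(\frac14+\frac\rho8\Big)\bar x\quad(i\in B).\tag{7}$$

All other losses are zero. Assumption 1 holds.

The variable $Z=x_\iota(X+Y)/2$ satisfies $\mathbb P(Z>0)\le\alpha\le1/2\le\mathbb P(Z\ge0)$. So $\tau=0$ minimizes $F$, and

$$\mathrm{CVaR}_\alpha[Z]=\frac1{4d}\sum_jx_j(1+\rho\theta_j).$$

Consequently,

$$\mathcal R(x)-\mathcal R^*=\frac{\mu\rho}{8d}\sum_j|x_j-(1-\theta_j)|.\tag{8}$$

Suppose $\mu\ge2^{10}\epsilon$ and choose $\rho=32\epsilon/\mu$. Given an $\epsilon$-accurate output $\hat x$, guess $\hat\theta_j=0$ with probability $\hat x_j$. By (8), the average error probability is at most $1/4$. Hence, if Alice and Bob can reproduce one agent's output by exchanging $k$ bits, then

$$k\ge2^{-20}\,\frac{d\mu^2}{\alpha\epsilon^2}.\tag{9}$$

### 5.2 Lower bound on every graph

The next lemma is a version of the moving-cut simulation of [11, 12].

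**Lemma 7.** On the instances (7), Alice and Bob can reproduce any given agent's output in a $K$-round algorithm, $K\ge1$, by exchanging at most $2\,\mathrm{cap}_{4K}(A,B)$ bits.

*Proof.* Put $T=4K$. Linear programming duality gives weights $w_e\ge0$ with $\sum_eTc_ew_e=\mathrm{cap}_T(A,B)$, such that every path from $A$ to $B$ with at most $T$ links has weight at least $1$. Let $f(v)$ be the distance from $A$ under the lengths $w_e+1/T$. Then $f=0$ on $A$ and $f\ge1$ on $B$.

Choose $s_A\in(3/4,1)$ and $s_B\in(0,1/4)$. After round $j\le K$, Alice will know the states of the agents with $f<s_A-j/T$. Bob will know the states of those with $f>s_B+j/T$. These two sets cover $\mathcal V$. The invariant holds for $j=0$, because Alice's set avoids $B$ and Bob's avoids $A$.

In round $j+1$, Alice needs a message from $u$ to $v$ that she cannot compute only if

$$f(v)+(j+1)/T<s_A\le f(u)+j/T.$$

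In that case Bob knows the state of $u$ and sends her the message. For each link $e$, this condition concerns at most one direction and an interval of values of $s_A$ of length at most $w_e$.

For uniform $s_A$, Alice therefore receives at most $4K\sum_ec_ew_e=\mathrm{cap}_T(A,B)$ bits on average. Fix an $s_A$ that does no worse, and choose $s_B$ in the same way. ∎

For $S\subset\mathcal V$, let $c(\partial S)$ be the total capacity of the links leaving $S$.

**Theorem 2.** Let $\alpha\le1/2$ and $\epsilon<1/2$. Then $K^*(\epsilon)\ge\frac14\mathsf T(2^{11}\epsilon)$. Moreover, whenever $2^{10}\epsilon m\le|S|\le m/2$,

$$K^*(\epsilon)\ge2^{-21}\,\frac{d}{\alpha\epsilon^2}\cdot\frac{(|S|/m)^2}{c(\partial S)}.\tag{10}$$

Both bounds hold for affine losses on the cube, even if each agent sees its entire loss function in every scenario.

*Proof.* Consider an $\epsilon$-accurate algorithm with $K$ rounds. Take two agents at distance $D$. One of them, say $u$, is at distance at least $D/2$ from at least half of the agents. Give those agents the loss $\pm(2x_1-1)$, with a common sign, and give the others zero loss.

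If $K<D/2$, the output of $u$ does not depend on the sign. The two resulting gaps sum to at least $1$, which contradicts $\epsilon<1/2$. Thus $K\ge D/2$.

Lemma 7 and (9) give $\mathrm{cap}_{4K}(A,B)\ge2^{-21}\mu^2/(\alpha\epsilon^2)$ whenever $\mu\ge2^{10}\epsilon$. So $T=4K$ satisfies (4) with $\eta=2^{11}\epsilon$.

For (10), take $A=S$ and any $B\subseteq\mathcal V\setminus S$ of the same size. Alice simulates $S$ and Bob simulates its complement. They exchange $2Kc(\partial S)$ bits, and (9) applies. ∎

**Remark 1.** Theorems 1 and 2 prove (3). If $\eta\le1/m$, all nonempty sets already appear in (4), and scaling the flows gives $\mathsf T(\eta/j)\le j^2\mathsf T(\eta)$ for integers $j\ge1$. Hence $K^*(\epsilon)=\widetilde\Theta(\mathsf T(\epsilon))$ for fixed $d$ and $\epsilon\le2^{-11}/m$. For larger $\epsilon$, the rescaling in (3) reflects that a poorly connected group can be ignored once it is small enough.

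### 5.3 Separable benchmark

**Proposition 2.** Under Assumptions 1 and 2, objective (1) can be minimized to expected accuracy $\epsilon$ in $\widetilde{\mathcal O}(d^5D)$ rounds. This includes the expected loss, $\alpha=1$.

*Proof.* Take $\eta$ as in Theorem 1. At a query point, each agent computes its empirical CVaR from $\mathcal O(\Lambda/(\alpha\eta)^2)$ samples. As in [1], the Dvoretzky–Kiefer–Wolfowitz inequality makes an error above $\eta$ a rare event. One global sum then gives $\mathcal C(x)$ to within $2\eta$. Apply Lemma 6. ∎

**Remark 2.** The cheaper objective can give the wrong decision. In (7), the law of each local loss is the same for all $\theta$, and hence so is $\mathcal C$. Take $\rho=1/2$ and $\mu\ge1/3$. By (8), any rule based only on $\mathcal C$ has a gap in $\mathcal R$ of at least $1/96$ for some $\theta$.

## 6 Examples and extensions

For small $\epsilon$, one number describes the graph:

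$$\Gamma=\max_{1\le|S|\le m/2}\frac{(|S|/m)^2}{c(\partial S)}.$$

**Corollary 1.** Let Assumptions 1 and 2 hold, with $\alpha\le1/2$ and $\epsilon\le2^{-10}/m$. Then

$$2^{-21}\frac{d\,\Gamma}{\alpha\epsilon^2}\le K^*(\epsilon)\le\widetilde{\mathcal O}\Big(d^5m+\frac{d^{15}\,\Gamma}{\alpha\epsilon^2}\Big).$$

The same bounds hold for a known periodic time-varying network whose union graph is connected. In that case, $K^*$ counts periods and $c_e$ is the number of bits that link $e$ carries per period.

*Proof.* The lower bound is (10). For $T\ge m$, the limit on path length is vacuous. The max-flow min-cut theorem gives $\mathrm{cap}_T(A,B)\ge T\mu^2/\Gamma$, because both sides of a separating cut contain at least $\mu m$ agents. Thus $\mathsf T(\eta)\le m+\lceil\Gamma/(\alpha\eta^2)\rceil$, and Theorem 1 applies.

In the periodic case, one period emulates one round. The proof of (10) uses only the number of bits that cross the cut. ∎

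On standard topologies, the restriction $\epsilon=\mathcal O(1/m)$ is unnecessary.

**Corollary 2.** Let Assumptions 1 and 2 hold. Fix $d$, let $\alpha\le1/2$ and $\epsilon\le2^{-12}$, and let every link carry $b$ bits per round. Up to logarithmic factors, $K^*(\epsilon)$ is as follows.

| Graph | Rounds |
|---|---|
| Ring | $m+1/(b\alpha\epsilon^2)$ |
| Square grid | $\sqrt m+1/(b\sqrt m\,\alpha\epsilon^2)$ |
| Hypercube or star | $1+1/(bm\alpha\epsilon^2)$ |
| Complete graph | $1+1/(bm^2\alpha\epsilon^2)$ |

*Proof.* Suppose all pairs of agents are joined by shortest paths such that each link lies on at most $\chi$ of them. Sending $Tb/\chi$ along each path from $A$ to $B$ gives $\mathrm{cap}_T(A,B)\ge Tb\mu^2m^2/\chi$ for $T\ge D$. Hence

$$\mathsf T(\eta)\le D+\lceil\chi/(bm^2\alpha\eta^2)\rceil.$$

Use row-then-column paths on the grid and bit-fixing paths on the hypercube. For the four rows of the table, we may take $\chi$ of order $m^2$, $m^{3/2}$, $m$ and $1$, respectively. Each graph has a cut with at least $m/3$ agents on both sides and $\mathcal O(m^2/\chi)$ links. Now apply (10) and $K^*\ge D/2$. ∎

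**Remark 3.** The spectral gap does not govern the $\epsilon^{-2}$ term. On a ring the gap decays like $m^{-2}$, yet this term does not grow with $m$.

The $\Gamma/\epsilon^2$ law is not special to CVaR. Consider a coherent risk measure in Kusuoka's form [19],

$$\Phi[Z]=\sup_{\nu\in\mathcal M}\int\mathrm{CVaR}_a[Z]\,\nu(da),\qquad M_\Phi:=\sup_{\nu\in\mathcal M}\int\frac{\nu(da)}a<\infty,\tag{11}$$

where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$. This class contains every spectral risk measure with bounded spectrum.

**Theorem 3.** Let Assumptions 1 and 2 hold. Fix $d$ and a measure $\Phi$ of the form (11) other than the expectation. There is $c_\Phi>0$ such that, on every graph and for $\epsilon\le c_\Phi/m$, the optimal number of rounds for minimizing $\Phi[\bar J(x,\xi)]$ satisfies

$$c_\Phi\frac\Gamma{\epsilon^2}\le K^*_\Phi(\epsilon)\le\widetilde{\mathcal O}\Big(m+\frac1\epsilon+\frac\Gamma{\epsilon^2}\Big).$$

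The hidden constant depends only on $d$ and $M_\Phi$.

*Proof.* See Appendix. ∎

## 7 Conclusion

A network can minimize the CVaR of its total loss using only local loss values, under arbitrary dependence between agents. On every known fixed graph, the number of rounds is governed by the flow time $\mathsf T$. Avoiding the diversification price raises the dependence on $1/\epsilon$ from polylogarithmic to quadratic.

Three questions remain open. The dependence on the dimension is not tight: Corollary 1 has $d$ in the lower bound and $d^{15}$ in the upper bound. We have not bounded the computation needed for the plans or for Search. Finally, our time-varying result covers known periodic networks, not all the jointly connected sequences allowed in [1].

## 8 Appendix

**Proof of Lemma 6.** We use two facts about a convex body whose uniform law has mean zero and identity covariance. It contains $\mathbb B$ and lies in $(d+1)\mathbb B$ [17]. Every halfspace whose boundary is at distance $t$ from the origin contains at least a fraction $1/e-t$ of its volume [18].

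Search maintains a body $\mathcal K'$, initially $\mathcal K$. Let $\kappa=1/(64d(d+1)^2)$. In each stage, choose affine coordinates that normalize $\mathcal K'$ as above. Query the points $\pm e_j/8$, and let $z$ be the one with the largest answer.

While $\|z\|>1/(16\sqrt d)$, put $u=z/\|z\|$ and query

$$(1-\kappa)z\quad\text{and}\quad(1-\kappa)z\pm\sqrt\kappa\,\|z\|v_j,$$

where $v_1,\dots,v_{d-1}$ is an orthonormal basis of $u^\perp$. If one of these has a larger answer than $z$, move $z$ there. Otherwise end the stage with a *cut*. Each move multiplies $\|z\|^2$ by at most $1-\kappa/2$, so a stage uses $\mathcal O(d^4\log(2d))$ queries.

By convexity, if $f(a)\le f(z)+2\sigma$ and $y=z+\gamma(z-a)$ with $\gamma\ge0$, then

$$f(y)\ge f(z)-2\gamma\sigma.\tag{12}$$

*The stage ends with a cut.* Then $f\le f(z)+2\sigma$ on the convex hull of the last queries. This hull contains the disc orthogonal to $u$ with center $(1-\kappa)z$ and radius $\sqrt{\kappa/d}\,\|z\|$.

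Let $y\in\mathcal K'$ satisfy $\langle y,u\rangle\ge1/4$. Write $y-z=su+p$ with $p\perp u$, so that $1/8\le s\le d+1$ and $\|p\|\le d+1$. For $\gamma=s/(\kappa\|z\|)=\mathcal O(d^5)$, the point

$$a=z-(y-z)/\gamma=(1-\kappa)z-\kappa\|z\|p/s$$

lies in the disc, so (12) holds. Discard the points with $\langle y,u\rangle>1/4$. They form more than a tenth of the volume.

*The stage ends with $\|z\|\le1/(16\sqrt d)$.* Then $f\le f(z)+2\sigma$ on the convex hull of the points $\pm e_j/8$. This hull contains the ball of radius $1/(16\sqrt d)$ around $z$. So (12) holds for all $y\in\mathcal K'$, with $\gamma=16\sqrt d\,(d+2)$. Discard all of $\mathcal K'$ and stop.

After $\mathcal O(d\log(2/\sigma))$ stages, the remaining volume is below $\sigma^d\,\mathrm{vol}(\mathcal K)$, and Search stops. Let $x^*$ minimize $f$. Some point $y\in(1-\sigma)x^*+\sigma\mathcal K$ has been discarded, and $f(y)\le f(x^*)+2\sigma$. By (12), some queried point is $\mathcal O(d^5\sigma)$-optimal. The point with the smallest answer is worse by at most $2\sigma$. ∎

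The proof of Proposition 1 needs an inequality for a single scenario. It compares what a transcript reveals about the correlated type with what it reveals about the other two types.

**Lemma 8.** Let $\rho\le1/2$, and let $\Pi$ have a conditional law of product form $f_\pi(x)g_\pi(y)$ given the signs $(X,Y)=(x,y)$. Let $I_{\rm a}=I(\Pi;X)$ under type a, and $I_{\rm b}=I(\Pi;Y)$ under type b. Under the law $(1+\rho xy)/4$,

$$I(X;Y)-I(X;Y\mid\Pi)\le16\rho^2(I_{\rm a}+I_{\rm b}).$$

*Proof.* Write $f_\pi(x)g_\pi(y)=w(1+sx)(1+ty)$, where $w\ge0$ and $s,t\in[-1,1]$ depend on $\pi$. The kernel sums to one for every $(x,y)$, so $\sum_\pi wst=0$. Under the correlated law, $\mathbb P(\pi)=w(1+\rho st)$, and the posterior means of $X$ and $Y$ are

$$a=\frac{s+\rho t}{1+\rho st},\qquad b=\frac{t+\rho s}{1+\rho st}.$$

The Donsker–Varadhan inequality gives

$$I(X;Y\mid\Pi=\pi)\ge\mathbb E[\ln(1+\rho XY)\mid\pi]-\ln(1+\rho ab).$$

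Average over $\pi$, and use $\mathbb E\ln(1+\rho XY)=I(X;Y)$. The left side of the lemma is then at most

$$\rho\,\mathbb E[ab]=\rho\sum_\pi w\,\frac{(1+\rho^2)st+\rho(s^2+t^2)}{1+\rho st}\le2\rho^2\sum_\pi w(s^2+t^2).$$

The last step uses $st/(1+\rho st)\le st$ and $\sum wst=0$.

On $[-1,1]^2$, we have

$$(1-t)s^2+(1-s)t^2+st\ge\tfrac14(s^2+t^2).$$

Indeed, the left side equals $s^2+t^2+st(1-s-t)$. If $st\ge0$, it is at least $s^2+t^2-st$. If $s=-u<0<t$, it equals $u^2+t^2-ut-ut(u-t)$, and $ut(u-t)\le u^2/4$. The remaining case is symmetric.

Under type a, $\pi$ has probability $w(1-t)$ and the posterior mean of $X$ is $s$. Pinsker's inequality gives $I_{\rm a}\ge\frac12\sum w(1-t)s^2$, and likewise $I_{\rm b}\ge\frac12\sum w(1-s)t^2$. Using $\sum wst=0$ again, we obtain $\sum w(s^2+t^2)\le8(I_{\rm a}+I_{\rm b})$. ∎

**Proof of Proposition 1.** Include all randomness in the seed, and append $\hat\theta$ to the transcript $\Pi$. It then has $k+d$ bits. Let $P_\theta$ be the joint law of the seed, the indices and $\Pi$. We claim that, for every $\theta$,

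$$\sum_{j:\theta_j=1}\mathrm{KL}(P_\theta\,\|\,P_{\theta-e_j})\le128\,\alpha\rho^2(k+d).\tag{13}$$

It suffices to prove this conditionally on the seed and the indices. Renumber the scenarios so that $\iota_t$ is nondecreasing. The event $\{\Pi=\pi\}$ is a rectangle in the two sequences of signs. All information quantities below are computed under $\theta$.

*Step 1: one coordinate.* Fix $j$ with $\theta_j=1$. Let $\mathbf X,\mathbf Y$ be the signs in the block $\{t:\iota_t=j\}$. Let $V$ consist of all the types, Alice's signs before the block, and Bob's signs after it. The law of $V$ does not depend on $\theta_j$.

Given $V$, Alice's later signs, Bob's earlier signs, and the block are independent. So $\Pi$ has a product kernel $f_\pi(\mathbf x)g_\pi(\mathbf y)$. Setting $\theta_j=0$ keeps this kernel and replaces the law of $(\mathbf X,\mathbf Y)$ by the product of its marginals.

Still given $V$, let $p$ be the law of $\Pi$ under $\theta$. Its law under $\theta-e_j$ is $q(\pi)=\mathbb Ef_\pi(\mathbf X)\,\mathbb Eg_\pi(\mathbf Y)$. Applying the Donsker–Varadhan inequality to $\ln f_\pi$ and $\ln g_\pi$ gives

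$$I(\Pi;\mathbf X,\mathbf Y)=\mathbb E\ln\frac{f_\Pi(\mathbf X)g_\Pi(\mathbf Y)}{p(\Pi)}\le I(\Pi;\mathbf X)+I(\Pi;\mathbf Y)-\mathrm{KL}(p\|q).$$

Rearranging and averaging over $V$ yields, as in [8],

$$\mathrm{KL}(P_\theta\|P_{\theta-e_j})\le I(\mathbf X;\mathbf Y\mid V)-I(\mathbf X;\mathbf Y\mid V,\Pi).$$

*Step 2: one scenario.* Let $U_t=((W_s)_{s\ne t},X_{<t},Y_{>t})$. It is independent of $(W_t,X_t,Y_t)$. With sums taken over the block, independence and the chain rule give

$$I(\mathbf X;\mathbf Y\mid V)=\sum_tI(X_t;Y_t\mid W_t),$$
$$I(\mathbf X;\mathbf Y\mid V,\Pi)\ge\sum_tI(X_t;Y_t\mid\Pi,U_t,W_t).$$

Types a and b contribute zero to both sums, because one sign is constant. Given $U_t$, the transcript has a product kernel in $(X_t,Y_t)$ that does not depend on $W_t$. Lemma 8 therefore bounds $\mathrm{KL}(P_\theta\|P_{\theta-e_j})$ by

$$16\alpha\rho^2\sum_{t:\iota_t=j}\big[I(\Pi;X_t\mid U_t,W_t={\rm a})+I(\Pi;Y_t\mid U_t,W_t={\rm b})\big].$$

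*Step 3: summation.* Let $W,X,Y$ now denote the full sequences. Type a has probability at least $1/4$ and makes $Y_t$ constant. Hence

$$\tfrac14I(\Pi;X_t\mid U_t,W_t={\rm a})\le I(\Pi;X_t\mid W,X_{<t},Y_{\ge t})\le I(\Pi;X_t\mid W,X_{<t},Y).$$

The second inequality holds because $X_t$ is independent of $Y_{<t}$ given $(W,X_{<t},Y_{\ge t})$. Summed over all $t$, the right side equals $I(\Pi;X\mid W,Y)\le H(\Pi)\le k+d$. The type-b terms are handled in the reverse order. This proves (13).

*Step 4: testing.* Average over the $d2^{d-1}$ pairs $(\theta,\theta-e_j)$ with $\theta_j=1$. The error guarantee forces the average total variation distance to be at least $1/2$. By the Pinsker and Jensen inequalities, the average divergence is at least $1/2$.

By (13), the same average is at most $256\alpha\rho^2(k+d)/d$. Thus $k+d\ge2^{-9}d/(\alpha\rho^2)$. Since $\alpha\rho^2\le2^{-11}$, the proposition follows. ∎

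**Proof of Theorem 3.** *Upper bound.* Use the parameters of Section 3 with $\alpha=1$. Lemma 5 then applies to every $\tau\in[-1,1]$. The jobs do not depend on $\tau$, so one batch of each level estimates $\mathbb E(Z-\tau)_+$ to within $15\eta$ at all points of an $\eta$-grid. The $\mathcal O(1/\eta)$ global sums can be pipelined in $\widetilde{\mathcal O}(D+1/\eta)$ rounds.

Minimizing over the grid gives $\mathrm{CVaR}_a[Z]$ to within $16\eta/a$, simultaneously for all $a$. It therefore gives $\Phi[Z]$ to within $16M_\Phi\eta$. Apply Lemma 6 with $\eta$ of order $\epsilon/(d^5M_\Phi)$, and use $\mathsf T(\eta)\le m+\lceil\Gamma/\eta^2\rceil$. There are still $\mathcal O(e^{5\Lambda})$ rare events.

*Lower bound.* Let $Z_p$ equal $1$ and $-1$ with probability $p\le1/2$ each, and $0$ otherwise. Then

$$\mathrm{CVaR}_a[Z_p]=\min\{1,\ p/a,\ (1-a)/a\}.$$

So $\varphi(p)=\Phi[Z_p]$ is nondecreasing and Lipschitz, takes values in $[0,1]$, and has $\varphi(0)=0$. Since $\Phi$ is not the expectation, $\varphi(1/4)>0$. Fix $p_0\in(0,1/4)$ with $g:=\varphi(1/4)-\varphi(p_0)>0$.

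For $\rho\le1/32$, put $\gamma=p_0\rho/8$. Cover $[p_0,1/4]$ by at most $1/(2\gamma)$ consecutive intervals of length $\gamma$. One of them starts at a point $p\in[p_0,1/4]$ with $\varphi(p+\gamma)-\varphi(p)\ge2g\gamma$.

Take the pair of Section 5.1 with $d=1$ and $\alpha=1/2$. Its average $(X+Y)/2$ equals $1$ with probability $(1+\rho\theta)/8$ and $-1$ with probability $(3+\rho\theta)/8$. In each scenario, use this pair with probability $p_0$. Otherwise use a pair drawn from the shared seed, chosen so that $(X+Y)/2$ has the law of $Z_p$ when $\theta=0$. This is possible because $p_0\le p\le1/4$. When $\theta=1$, the law is then that of $Z_{p+\gamma}$.

Let $A$ attain the maximum in $\Gamma$, and let $B$ be disjoint from $A$ with $|B|=|A|=\mu m$. On the cube, give the agents in $A$ the loss $x_1X/4$. Give those in $B$ the loss $x_1(Y-\varphi(p)-\varphi(p+\gamma))/4$, and give the others zero loss.

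The objective is linear in $x_1$. Its slope is positive for $\theta=1$, negative for $\theta=0$, and at least $\mu gp_0\rho/16$ in magnitude. Set $\rho=64\epsilon/(\mu gp_0)$, which is at most $1/32$ when $\epsilon\le2^{-11}gp_0/m$.

An $\epsilon$-accurate output then identifies $\theta$ with error probability at most $1/4$. Simulating the cut around $A$ and applying Proposition 1 gives $2K^*_\Phi\,c(\partial A)\ge2^{-9}/\rho^2$. This is the stated bound. ∎
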